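\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\S}{\mathcal{S}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{Beyond Minimal Barrier Functions: Set Invariance Is Undecidable for Continuous Semialgebraic Systems and Quadratic Program Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
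Minimal barrier functions certify set invariance for vector fields that are merely continuous, such as closed loops formed with quadratic program controllers. This paper asks whether any checkable condition can be complete for such systems. For semialgebraic data and a locally Lipschitz vector field, invariance of a closed set is decidable by Nagumo's theorem. We prove that under H\"older continuity, with any exponent below one, invariance of a half-space and uniqueness of solutions are $\Pi^0_2$-complete, hence strictly harder than the halting problem. This holds in dimension four for homogeneous semialgebraic vector fields, and in dimension eight for integrators driven by a strictly feasible quadratic program with polynomial data. We also show that no single computable minimal function suffices for these closed loops. One of them has a minimal barrier function, but none with a locally Lipschitz comparison function and none that can be written using algebraic operations, exponentials and logarithms.
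\end{abstract}

\section{Introduction}

A safety requirement for a dynamical system is usually expressed as \emph{set invariance}: no trajectory that starts in a given set may leave it. For a locally Lipschitz vector field, invariance is settled by checking tangency on the boundary of the set. Controllers defined by optimization, however, need only be continuous, and then tangency is not enough. Konda, Ames and Coogan \cite{KAC} gave a certificate that survives the loss of uniqueness. They determined exactly which scalar functions $\mu$ make $\dot h\geq-\mu(h)$ preserve the inequality $h\geq0$, and they showed that strictly feasible quadratic programs give continuous controllers. Their converse theorem still assumes a locally Lipschitz vector field. This leaves a basic question: \emph{Is there a checkable necessary and sufficient condition for invariance when the dynamics are only continuous?}

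The main result of this paper is that there is none, even for a half-space and even for integrators driven by a strictly feasible quadratic program with polynomial data. We determine the exact degree of unsolvability of the problem. We also show that it sets in as soon as Lipschitz continuity is weakened to H\"older continuity.

Conditions for invariance go back to Nagumo \cite{Nagumo} and Brezis \cite{Brezis}, and they underlie barrier certificates \cite{PJ} and control barrier functions \cite{AXGT}. Converse barrier theorems are given in, e.g., \cite{MS,MC}. For polynomial vector fields, invariance of semialgebraic sets is decidable \cite{LZZ} and has a complete axiomatization \cite{PT}. Quadratic programs fall outside that theory. Robinson \cite{Robinson} found a strictly feasible one whose solution is not Lipschitz, and Mestres, Allibhoy and Cort\'es \cite{MAC} used it to obtain a closed loop with nonunique solutions.

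Earlier negative results are of two kinds. The first concerns arbitrary continuous or computable right-hand sides, where the difficulty can be placed in the description of the vector field \cite{PR}. In particular, Andretta and Marcone \cite{AM} located the uniqueness property in the Borel hierarchy. The second kind concerns the long-term behavior of explicit systems. Examples are reachability \cite{Moore}, blow-up \cite{GBC}, stability of piecewise affine maps \cite{BBKPT}, and recently global asymptotic stability of homogeneous polynomial vector fields \cite{SLL}. Invariance differs from these properties in being local, and it is decidable for polynomial vector fields although the others are not. To our knowledge, its status for continuous semialgebraic vector fields was unknown.

Our constructions borrow several devices. These are the suspension of planar maps \cite{Moore}, iteration with two alternating registers \cite{Branicky}, the compression of infinitely many steps into finite time \cite{AsM}, and the use of mortality problems to control all initial conditions \cite{BBKPT,KS,BA}. The new work lies in fitting the computation into one point of nonuniqueness, excluding every other way of leaving the set, and obtaining the vector field from a quadratic program.

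\subsection{Overview of Contributions}

\noindent\underline{Section \ref{sec:inv}:} recalls minimal barrier functions and treats continuous semialgebraic vector fields.
\begin{itemize}
\item Theorem \ref{thm:four} shows that invariance of a half-space and uniqueness of solutions are $\Pi^0_2$-complete in $\R^4$. The vector fields are homogeneous of any prescribed rational degree in $(0,1)$ and locally Lipschitz except at one point.
\end{itemize}

\noindent\underline{Section \ref{sec:qp}:} treats closed loops of strictly feasible quadratic programs with polynomial data.
\begin{itemize}
\item Theorem \ref{thm:qp} proves the same completeness with $8$ states and $22$ inputs. On the whole safe half-space, the closed loop is a constant vector parallel to the boundary.
\item Corollary \ref{cor:dich} gives a dichotomy for continuous semialgebraic $\mu$ that are nonnegative on $[0,\infty)$. Either $\mu$ is minimal and $\dot h\geq-\mu(h)$ implies safety, or safety is undecidable among the loops that satisfy this inequality.
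\end{itemize}

\noindent\underline{Section \ref{sec:reg}:} asks how regular a certificate can be.
\begin{itemize}
\item Theorem \ref{thm:slow} gives safe loops that have minimal barrier functions, but only with comparison functions whose Osgood integral diverges, along a subsequence, more slowly than a prescribed computable rate.
\end{itemize}

\noindent\underline{Section \ref{sec:con}:} concludes. The \underline{Appendix} proves two auxiliary facts by standard methods.

\section{Invariance Without Uniqueness}\label{sec:inv}

We consider
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
with $f$ continuous on an open set $\D\subseteq\R^n$. A nonempty, relatively closed set $\S\subseteq\D$ is \emph{invariant} if no solution starting in $\S$ leaves it in forward time. Solutions from $x_0$ are \emph{unique} if any two of them agree at all $t\geq0$ where both are defined. We write $r^+=\max(r,0)$, $L_fh=\frac{\partial h}{\partial x}f$, and $\|\cdot\|$ for the Euclidean norm.

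For continuous $\mu:\R\to\R$, put
\[
I_\mu(\varepsilon,\delta)=\int_\varepsilon^\delta\frac{dr}{\mu(-r)^+},\qquad \frac10=\infty .
\]
The four cases of \cite[Thm 2]{KAC} together say that $\mu$ is a \emph{minimal function} if and only if $I_\mu(0,\delta)=\infty$ for all $\delta>0$.

\begin{definition}[\cite{KAC}]
A $C^1$ function $h:\D\to\R$ is a \emph{minimal barrier function} (MBF) for $\S=\{x\in\D:h(x)\geq0\}$ if some minimal function $\mu$ satisfies
\begin{equation}\label{eq:mbf}
L_fh(x)\geq-\mu(h(x))\qquad\forall x\in\D .
\end{equation}
\end{definition}

A set with an MBF is invariant \cite[Thm 1]{KAC}. We also need a quantitative form. If \eqref{eq:mbf} holds and a solution passes from $-h\leq\varepsilon$ to $-h\geq\delta>\varepsilon$ in time $T$, then
\begin{equation}\label{eq:time}
I_\mu(\varepsilon,\delta)\leq T .
\end{equation}
Indeed, $\int_0^{-h(x(t))}dr/(\mu(-r)^++1/j)$ has derivative at most one, and we may let $j\to\infty$.

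A \emph{semialgebraic} set or map is always given here by a first-order formula over the ordered field $\R$ with rational coefficients. Sentences of this language are decidable by Tarski's theorem. A semialgebraic function of $r>0$ either vanishes near $0$ or is asymptotic to $cr^p$ with $c\neq0$ and $p$ rational \cite{BCR}.

A property of finite data is $\Pi^0_2$ if it has the form $\forall k\,\exists j\,E(k,j)$ with $E$ decidable, and it is $\Sigma^0_2$ if its negation is $\Pi^0_2$. A $\Pi^0_2$ property is \emph{complete} if every $\Pi^0_2$ property reduces to it computably. A complete property is not $\Sigma^0_2$. Hence it is undecidable even with an oracle for the halting problem.

\subsection{Necessary and sufficient conditions for invariance}

We begin with upper bounds, which follow from classical arguments.

\begin{prop}\label{prop:upper}
Let $\D$, $\S$ and the continuous vector field $f$ be semialgebraic. Invariance of $\S$, and uniqueness of solutions from a rational point, are $\Pi^0_2$ properties. For locally Lipschitz $f$, invariance is decidable.
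\end{prop}

\begin{proof}
For locally Lipschitz $f$, invariance means that $\dist(x+\varepsilon f(x),\S)=o(\varepsilon)$ as $\varepsilon\downarrow0$ for all $x\in\S$ \cite{Brezis}. This is a first-order sentence.

In general, let $C_k=\{x:\|x\|\leq k,\ \dist(x,\R^n\setminus\D)\geq1/k\}$. Let $M_k$ be the maximum of $\|f\|$ on $C_k$, and let $\omega_k$ be the modulus of continuity of $f$ there. Let $E(k,j)$ state that there are $T\in[0,k]$ and $x_0,\dots,x_j\in C_k$ with
\[
x_0\in\S,\qquad \dist(x_j,\S)\geq\tfrac1k,\qquad
\big\|x_{i+1}-x_i-\tfrac Tj f(x_i)\big\|\leq\tfrac Tj\,\omega_k\big(\tfrac{kM_k}{j}\big)\quad(0\leq i<j).
\]
This sentence is first-order, hence decidable. If a solution leaves $\S$, its samples verify $E(k,j)$ for one $k$ and all $j$. Conversely, suppose that $E(k,j)$ holds for all $j$. The polygons through the points $x_i$, parametrized on $[0,1]$, are uniformly Lipschitz. A subsequence converges to a rescaled solution that leaves $\S$. So non-invariance is the statement $\exists k\,\forall j\,E(k,j)$.

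For uniqueness, use two polygons with the same $T$ that start at the given point and end at least $1/k$ apart.
\end{proof}

The lower bounds use \emph{two-counter machines}. Such a machine has states $0,\dots,Q-1$, some of which are halting, and configurations $(\ell,n_1,n_2)$ with $n_1,n_2\in\N=\{0,1,\dots\}$. In a nonhalting state $\ell$ it tests which counters are zero. Depending on $\ell$ and the outcome, it enters a state $\ell'$ and adds $d_i\in\{-1,0,1\}$ to $n_i$, never decrementing a zero. The machine is \emph{mortal} if no configuration starts an infinite run.

\begin{prop}[see \cite{KS,BA}]\label{prop:mortal}
Mortality of two-counter machines is $\Pi^0_2$-complete.
\end{prop}

A proof is recalled in Appendix \ref{app:mortal}.

\subsection{Undecidability in dimension four}

\begin{thm}\label{thm:four}
Fix a rational $\beta\in(0,1)$ and let $\S=\{x\in\R^4:x_1\leq0\}$. From a two-counter machine one can compute a continuous semialgebraic vector field $f$ on $\R^4$ that vanishes on $\S$, is locally Lipschitz away from the origin, and satisfies $f(rx)=r^\beta f(x)$ for $r>0$, such that the following are equivalent:
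\begin{enumerate}
\item the machine is mortal;
\item $\S$ is invariant;
\item solutions from the origin are unique.
\end{enumerate}
Hence invariance and uniqueness are $\Pi^0_2$-complete for $\beta$-H\"older semialgebraic vector fields on $\R^4$.
\end{thm}

We first represent the machine by a flow on a bounded open set $\Omega\subset\R^3$. Write $d(y)=\min\{1,\dist(y,\R^3\setminus\Omega)\}$.

\begin{lemma}\label{lem:susp}
From a two-counter machine one can compute a bounded open semialgebraic set $\Omega\subset\R^3$, a $C^1$ semialgebraic vector field $G$ on $\Omega$, and an integer $L\geq1$ with the following properties. If the machine is mortal, no solution of $dy/d\tau=G(y)$ exists in $\Omega$ for all $\tau\geq0$. Otherwise some solution does, and it satisfies $d(y(\tau))\geq c\,2^{-L\tau}$ for some $c>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: an arithmetic map,} in the manner of Conway \cite{Conway}. Write $n\in\N$ as $Q(m-1)+\ell$ with $m\geq1$ and $0\leq\ell<Q$. Let $n$ represent the configuration with state $\ell$ whose counters are the exponents of $2$ and $3$ in $m$. A step of the machine multiplies $m$ by $2^{d_1}3^{d_2}$, and the choice of step depends only on $n$ modulo $p=6Q$. The machine thus induces a partial map
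\[
C(pk+i)=a_ik+b_i\qquad(k\in\N,\ i\in I),
\]
with integers $a_i\geq1$ and $b_i\geq0$. Here $I\subseteq\{0,\dots,p-1\}$ is the set of nonhalting residues. The machine is mortal if and only if $C$ has no infinite orbit. Let $a\geq1$ be an integer bounding all the $a_i$.

\emph{Step 2: an injective planar map.} For $Y>0$ define
\[
\Psi(X,Y)=\begin{cases}(X-p,\ Y+1),&X>p,\\[2pt]
\big(a_iY+b_i,\ \frac{2p-X}{4ap}\big),&i<X<i+1,\quad i\in I .\end{cases}
\]
The domain $U$ is a disjoint union of open rectangles, possibly unbounded. Their images are disjoint open rectangles, because their ranges of $Y$ are disjoint. Each piece preserves orientation.

Call $(X,Y)$ \emph{clean} if $X>0$ is not an integer and $\frac1{4a}<Y<\frac1{2a}$. Suppose it is clean and $\lfloor X\rfloor=pk+i$ with $0\leq i<p$. After $k$ steps it reaches $(X-pk,Y+k)$. If $i\notin I$, the orbit ends. Otherwise the next point has first coordinate $C(\lfloor X\rfloor)+a_iY$ with $\frac1{4a}<a_iY<\frac12$, and it is clean again.

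An infinite orbit of $\Psi$ cannot use the first branch forever, and its first coordinate is never an integer. So it contains a clean point and gives an infinite orbit of $C$.

Conversely, an infinite orbit of $C$ gives an infinite orbit $(X_n,Y_n)$ of $\Psi$. After discarding finitely many terms, the fractional part of $X_n$ lies in $(\frac1{4a},\frac12)$ and $Y_n>\frac1{4a}$. The orbit therefore keeps a fixed distance from the complement of $U$. Since the pieces of $\Psi$ are affine, after one more step it keeps a fixed distance from the complement of $\Omega_0=U\cap\Psi(U)$. Also $Y_n\leq n+O(1)$, and hence $X_n\leq an+O(1)$.

Now pass to the coordinates $(2^{-X},2^{-Y})\in(0,1)^2$, keeping the names $U$, $\Psi$ and $\Omega_0$. Each piece of $\Psi$ becomes a monomial map with rational exponents and algebraic coefficients, so it is semialgebraic. Let $d_0$ be the distance to the complement of $\Omega_0$. The orbit above becomes a sequence $y_n$ with
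\begin{equation}\label{eq:d0}
d_0(y_n)\geq c\,2^{-an}.
\end{equation}

\emph{Step 3: suspension.} There is a $C^2$ semialgebraic isotopy of embeddings $H_\theta:U\to(0,1)^2$, $0\leq\theta\leq1$, that equals the inclusion near $\theta=0$ and equals $\Psi$ near $\theta=1$. To construct it, factor each piece of $\Psi$ as a coordinatewise increasing diffeomorphism of its rectangle followed by an affine map. The affine map is a positive diagonal scaling and a translation, possibly with a quarter turn. Then proceed in four stages:
\begin{itemize}
\item interpolate linearly from the identity to the increasing diffeomorphism in each rectangle;
\item shrink the rectangles to small squares about their centers;
\item carry the squares one at a time along polygonal paths to the centers of their images, using temporary positions where necessary, and make the quarter turns with a rational parametrization of rotations;
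\item expand the squares to the image rectangles.
\end{itemize}
Run each motion with a $C^2$ piecewise polynomial time change that is constant near its ends. All of these choices are effective.

Embed $(0,1)^2\times(\R/\mathbb Z)$ in $\R^3$ by $(y_1,y_2,\theta)\mapsto((1+y_1)\omega(\theta),y_2)$. Here $\omega$ is a fixed $C^2$ diffeomorphism onto the unit circle that is semialgebraic on $[0,1]$. Let $\Omega$ have the slice $H_\theta(U)$ for $0<\theta<1$ and the slice $\Omega_0$ for $\theta=0$. This set is open, and $G=\partial_\theta+(\partial_\theta H_\theta)\circ H_\theta^{-1}$ is a $C^1$ semialgebraic vector field on it. A solution exists in $\Omega$ for all $\tau\geq0$ exactly when its crossings of $\theta=0$ form an infinite orbit of $\Psi$.

For $r>0$, the set of $y$ with $d_0(y)\geq r$ and $d_0(\Psi(y))\geq r$ is compact. So the minimum of $d$ over the arcs that join these points to their images is positive. It is a semialgebraic function of $r$, hence at least $cr^l$ for some $c>0$ and some integer $l\geq1$. For each $l$ this assertion is first-order, so a suitable $l$ can be found by search. By \eqref{eq:d0}, $L=al$ has the required property.
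\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The maximum of $\|G\|+\|DG\|$ on $\{d\geq r\}$ is semialgebraic in $r$. We can therefore find by search an integer $k\geq1$ such that $d^{k-1}(\|G\|+\|DG\|)$ is bounded on $\Omega$. Then $d^kG$, extended by zero, is Lipschitz on $\R^3$. Put $\lambda=kL/(1-\beta)$ and
\[
f(s,sy)=s^\beta d(y)^k\big(\lambda,\ \lambda y-G(y)\big)\qquad(s>0,\ y\in\Omega),
\]
with $f=0$ outside this open cone. The closure of the cone meets $\S$ only at the origin, so $f$ has the stated regularity and homogeneity. These two properties imply $\beta$-H\"older continuity.

Inside the cone, $\dot s=\lambda s^\beta d^k$ and $\dot y=-s^{\beta-1}d^kG$. In terms of $\tau=-\lambda^{-1}\log s$,
\begin{equation}\label{eq:cone}
\frac{dy}{d\tau}=G(y),\qquad \frac{dt}{d\tau}=-e^{-kL\tau}d(y)^{-k}.
\end{equation}

Every nonzero point outside the cone is an equilibrium near which $f$ is Lipschitz. No nonconstant solution can reach or leave such a point. A nonconstant solution from $\S$ must therefore leave the origin through the cone. Along it, $\tau$ covers a half-line $[\tau_0,\infty)$ while $y$ remains in $\Omega$. By \eqref{eq:cone} and Lemma \ref{lem:susp}, the machine is not mortal. So 1) implies 2) and 3).

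If the machine is not mortal, take the solution $y(\tau)$ from Lemma \ref{lem:susp}. Then $|dt/d\tau|\leq c^{-k}(2/e)^{kL\tau}$, which is integrable. The corresponding solution of \eqref{eq:sys} reaches the origin in finite backward time, so 2) and 3) both fail. Completeness follows from Propositions \ref{prop:upper} and \ref{prop:mortal}.
\end{proof}

\section{Quadratic Program Controllers}\label{sec:qp}

Theorem \ref{thm:four} does not by itself apply to closed loops of strictly feasible quadratic programs. Those are piecewise rational, and they satisfy a Lipschitz estimate centered at each point \cite{MAC}, so no solution can leave an equilibrium. They require a different construction.

\begin{definition}
A \emph{QP loop} on a bounded open box $\D\subset\R^n$ is a system $\dot x=f(x)=f_0+g_0\hat k(x)$ with
\[
\hat k(x)=\argmin_{u\in\R^m}\big\{\|u-k_{nom}(x)\|^2:\ A(x)u\preceq b(x)\big\}.
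\]
Here $f_0$ and $g_0$ are constant, $k_{nom}$ and $A$ are affine, $b$ is polynomial, and all data are rational. We require that the feasible sets be uniformly bounded and that $A(x)u\prec b(x)$ be solvable for each $x\in\D$.
\end{definition}

Boundedness and strict feasibility are the hypotheses of the continuity theorem \cite[Thm 5]{KAC}. Thus $f$ is continuous and semialgebraic. The program is not assumed to contain a minimal barrier constraint for the set under study. If it does, that set is invariant by \cite[Thm 4]{KAC}.

\begin{thm}\label{thm:qp}
Fix an integer $N\geq2$ and a bounded open rational box $\D\subset\R^8$ containing the origin. Let $h(x)=-x_2$ and $\S=\{x\in\D:h(x)\geq0\}$. From a two-counter machine one can compute a QP loop on $\D$, with $22$ inputs and $\deg b\leq N^2+1$, such that:
\begin{enumerate}
\item $f$ is H\"older continuous with exponent $1-1/N$, and $f=(1,0,\dots,0)$ on $\S$;
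\item $L_fh\geq-2N|h|^{1-1/N}$ on $\D$;
\item mortality of the machine, invariance of $\S$, and uniqueness of solutions from the origin are equivalent.
\end{enumerate}
Hence invariance and uniqueness are $\Pi^0_2$-complete for these loops.
\end{thm}

\subsection{Division by a quadratic program}

A \emph{lattice polynomial} is a function built from rational polynomials by rational linear combinations, maxima and minima. Every such function can be written effectively as $\max_iP_i-\max_jP'_j$, with polynomials of no higher degree. This follows by induction from $\max(A-B,C-D)=\max(A+D,C+B)-(B+D)$. The next lemma combines the degeneracy behind Robinson's example \cite{Robinson} with this decomposition, which is used in inverse parametric optimization \cite{HGL}.

\begin{lemma}\label{lem:div}
Let $q$ be a rational affine function, and let $P$ be a lattice polynomial with $|P|\leq Mq^2$ on $\D$ for a rational $M>0$. Then $P/q$, taken to be zero where $q=0$, is the first component of a two-input controller of the kind allowed in a QP loop.
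\end{lemma}

\begin{proof}
Write $P=\max_iP_i-\max_jP_j'$. After adding one constant to all these polynomials, $B=\max_jP_j'\geq2M$ on $\D$. Consider
\[
\min_{u,\sigma}\ (u+Mq)^2+\sigma^2\quad\text{subject to}\quad qu+\sigma\geq P_i\ \ \forall i,\qquad \sigma\geq P_j'\ \ \forall j .
\]
The point $(P/q,B)$ is feasible, and one constraint of each family is active there. Half the gradient of the cost at this point is
\[
(P/q+Mq,\ B)=\lambda\,(q,1)+(B-\lambda)\,(0,1),
\]
where $\lambda=M+P/q^2\in[0,2M]$, or $\lambda=0$ if $q=0$. Both multipliers are nonnegative, so this point is the minimizer. The point $(0,\sigma)$ is strictly feasible throughout $\D$ for a large constant $\sigma$. Adding a sufficiently large box constraint changes neither fact.
\end{proof}

Programs in separate variables combine into a single program. So any constant vector field plus finitely many such quotients in each coordinate is a QP loop.

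\begin{example}\label{ex:border}
On $(-1,1)^2$ let $\dot s=1$ and $\dot w=c\min(w,s,s^2)^+/s$, with $c>0$ rational. This is a QP loop with two inputs. If $c\geq2$, the solution $w=s^c$ leaves $\{w\leq0\}$ at the origin. If $c<2$, a solution that leaves must do so at the origin, and it satisfies $w\leq cs^2/2<s^2$. Then $w$ is a positive multiple of $s^c$, which contradicts this bound as $s\downarrow0$. So the half-plane is invariant exactly when $c<2$.
\end{example}

The loop below sits at a threshold of this kind. A violation $w=s^N$ can emerge from the origin only if the other states, read in backward time, carry out an infinite run of the machine.

\subsection{Construction of the loop}

Encode a configuration $(\ell,n_1,n_2)$ by the point $(3\ell+2^{-n_1},2^{-n_2})$. To each nonhalting state $\ell$ and each outcome of the zero tests associate the box
\[
B=\{(3\ell+y_1,y_2):\ y_i=1\text{ if counter $i$ is zero, and }0\leq y_i\leq\tfrac12\text{ otherwise}\}.
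\]
On this box a step of the machine is the affine map $\phi^B(3\ell+y_1,y_2)=(3\ell'+2^{-d_1}y_1,\,2^{-d_2}y_2)$. We may assume that at least one state is nonhalting. Let $d_B$ be the distance to $B$ in the maximum norm, put $R=3Q$, and define
\[
\Phi_i=\max\Big\{-R,\ \max_B\big[\min(\phi^B_i,R)-8R\,(d_B-\tfrac18)^+\big]\Big\},\qquad i=1,2 .
\]
Then $\Phi$ maps $\R^2$ into $[-R,R]^2$. Distinct boxes are at least $\frac12$ apart, so $\Phi=\phi^B$ wherever $d_B\leq\frac18$.

For a point $Y=(3\ell+y_1,y_2)$ and $s>0$, let $e_B(Y,s)$ be the maximum over $i=1,2$ of
\[
|y_i-1|\ \text{ if counter $i$ is zero in $B$},\qquad \max(s-y_i,\ y_i-\tfrac12)\ \text{ otherwise}.
\]
The term $s-y_i$ serves to exclude $y_i=0$, which would encode an infinite counter.

The state is $x=(s,w,z,\xi,\eta)\in\R\times\R\times\R^2\times\R^2\times\R^2$, so that $h=-w$. Here $z$ is an oscillator and $\xi,\eta$ are registers. Put $K=N^2$, and for $s>0$ introduce
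\[
\tau=-\log s,\qquad (\hat w,\hat z)=s^{-N}(w,z),\qquad(\hat\xi,\hat\eta)=s^{-K}(\xi,\eta).
\]
Deviation from a correct computation is measured by the \emph{defect}
\[
\Delta=\max\Big\{0,\ \ 1-\|\hat z\|_1,\ \ \|\hat z\|_1-2,\ \ \|(\hat\xi,\hat\eta)\|_\infty-R,\ \ \min\big(\hat z_1,\ \min_Be_B(\hat\eta,s)\big)\Big\}.
\]
Multiplying each affine piece by $s^K$ shows that, for $s>0$, both $s^K\Phi(\hat\eta)$ and $s^K\Delta$ agree with lattice polynomials in $x$ of degree at most $K+1$. These lattice polynomials are what the two expressions mean in \eqref{eq:loop} below.

Let $M=8K(R+2)$ and $\clip(P,r)=\max(-r,\min(P,r))$. For $q\in\{s,z_1,-z_1\}$ define
\[
m_q=\min(w,\ s,\ 1-s,\ q,\ q^N)^+,\qquad [P]_q=\frac{\clip(P,Mm_q)}{q},
\]
applied componentwise to vectors. With $J(z_1,z_2)=(z_2,-z_1)$, the loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot s&=1,\\
\dot w&=\big[\big(Ns^N-(K+1)|s^N-w|-s^K\Delta\big)^+\big]_s,\\
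\dot z&=[Nz-Jz]_s,\\
\dot\xi&=[K\xi]_s+[\xi-s^K\Phi(\hat\eta)]_{z_1},\\
\dot\eta&=[K\eta]_s+[\eta-\xi]_{-z_1}.
\end{aligned}
\end{equation}
Since $m_q\leq q^2$, Lemma \ref{lem:div} applies to each of the eleven scalar brackets. So \eqref{eq:loop} is a QP loop on $\D$ with $22$ inputs. The formulas define a continuous vector field on all of $\R^8$. Each bracket is bounded by $M\min(1,(q^+)^{N-1})$ and vanishes unless $w>0$ and $0<s<1$.

\subsection{Analysis of the loop}

Primes denote derivatives with respect to $\tau$, which increases in backward time.

The numerator in the equation for $w$ lies in $[0,Ns^N]$ when $s>0$. It is positive only if $|1-\hat w|<N/(K+1)<\frac12$. For $0<s\leq\frac12$ it is therefore never clipped. Writing $\kappa=K+1-N$, we obtain
\begin{equation}\label{eq:w}
\hat w'=\min\big\{N\hat w,\ \kappa(1-\hat w)+s^\kappa\,\Delta/s\big\}\qquad(0<s\leq\tfrac12,\ \hat w\leq1).
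\end{equation}

Next consider the region
\begin{equation}\label{eq:region}
0<s\leq s_*,\qquad\hat w\geq\tfrac12,\qquad\|\hat z\|<4,\qquad\|(\hat\xi,\hat\eta)\|_\infty<R+2,
\end{equation}
where $s_*\leq\frac18$ is a small constant depending on $N$ and $Q$. In this region $m_s\geq s^N/2$, so by the choice of $M$ no bracket $[\cdot]_s$ is clipped. For small $s_*$ we also have $m_{\pm z_1}=s^K((\pm\hat z_1)^+)^N$. Hence
\begin{equation}\label{eq:resc}
\begin{aligned}
\hat z'&=J\hat z,\\
\hat\xi'&=-s^{1-N}\clip\big(\hat\xi-\Phi(\hat\eta),\,M|\hat z_1|^N\big)/|\hat z_1|&&\text{if }\hat z_1>0,\quad\text{and }\hat\xi'=0\text{ otherwise},\\
\hat\eta'&=-s^{1-N}\clip\big(\hat\eta-\hat\xi,\,M|\hat z_1|^N\big)/|\hat z_1|&&\text{if }\hat z_1<0,\quad\text{and }\hat\eta'=0\text{ otherwise}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:iter}
Let $s_*$ be small enough. Consider a solution of \eqref{eq:resc}, for increasing $\tau$, that starts with $s\leq s_*$, $\frac12\leq\|\hat z\|\leq3$ and $\|(\hat\xi,\hat\eta)\|_\infty\leq R'$, where $R\leq R'\leq R+1$. Then these bounds persist. Moreover, $\hat\eta$ takes a constant value $Y_k$ on the $k$th complete half-period on which $\hat z_1\geq0$, and $Y_{k+1}=\Phi(Y_k)$.
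\end{lemma}

\begin{proof}
The amplitude $\rho=\|\hat z\|$ is constant. On each half-period one register is frozen. Each coordinate of the other moves monotonically toward a fixed target in $[-R',R']$ without passing it. So the bounds persist.

It remains to show that the target is reached exactly. On a complete half-period, $|\hat z_1|=\rho\sin\theta$, where $\theta\in[0,\pi]$ is a translate of $\tau$. While it is positive, the distance $e$ from a moving coordinate to its target satisfies
\[
e'=-s^{1-N}\,\frac{\min(e,\ M\rho^N\sin^N\theta)}{\rho\sin\theta}.
\]
Let $E(\theta)=C\int_\theta^\pi\sin^{N-1}r\,dr$, with $C$ chosen so that $E(0)=2R+2\geq e(0)$. Inserting the factor $-\cos r\leq1$ in the integrand gives $E(\theta)\geq(C/N)\sin^N\theta$. Thus, whenever $0<\theta<\pi$ and $e\geq E$,
\[
e'\leq-\tfrac13\,s_*^{1-N}\min(C/N,\ 2^{-N}M)\,\sin^{N-1}\theta\leq-C\sin^{N-1}\theta=E',
\]
provided that $s_*$ is small. Hence $e\leq E$ throughout, and $e(\pi)=0$. So $\hat\xi$ is overwritten by $\Phi(Y_k)$ in one half-period, and $\hat\eta$ is overwritten by that value in the next.
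\end{proof}

\begin{lemma}\label{lem:run}
Suppose that the machine has a run of $T\leq\infty$ steps whose initial counters are at most $m$. Put $s_0=\min(s_*,2^{-m})$. Then \eqref{eq:loop} has a solution on $s_0e^{-2\pi T}\leq s\leq s_0$ with $w=s^N$, $\|z\|=s^N$ and $\|(\xi,\eta)\|_\infty\leq Rs^K$.
\end{lemma}

\begin{proof}
Let $\tau_0=-\log s_0$ and $\hat z=(\sin(\tau-\tau_0),\cos(\tau-\tau_0))$. Start both registers at the code of the initial configuration and solve \eqref{eq:resc}, whose right-hand side is continuous. By Lemma \ref{lem:iter}, $Y_k$ is the code of the $k$th configuration, counting from $k=0$.

Its counters are at most $m+k$, and $s\leq s_0e^{-2\pi k}\leq2^{-m-k}$ on the corresponding half-period. For $k<T$ it follows that $e_B(Y_k,s)\leq0$ there, where $B$ is the box containing $Y_k$. On the other half-periods $\hat z_1\leq0$. Also $1\leq\|\hat z\|_1\leq2$, and the registers stay in $[-R,R]^2$. So $\Delta=0$ for $\tau_0\leq\tau<\tau_0+2\pi T$, and $\hat w\equiv1$ solves \eqref{eq:w}.

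The resulting curve lies in the region \eqref{eq:region}, so it solves \eqref{eq:loop}. It extends to the left endpoint by continuity. If $T=\infty$, that endpoint is the origin.
\end{proof}

\begin{lemma}\label{lem:sound}
If a solution of \eqref{eq:loop} in $\R^8$ starts in $\{w\leq0\}$ and leaves it, then the machine has an infinite run.
\end{lemma}

\begin{proof}
\emph{Step 1: the solution leaves at $s=0$.} Since $\dot w\geq0$, there is a last time at which $w=0$. At that time $s$ is not negative, because $\dot w=0$ for $s\leq0$. It is not positive either, by $\dot w\leq Mw^+/s$ and Gronwall's inequality. So $w=0$ at $s=0$, and $w>0$ afterward. From $\dot w\leq Ns^{N-1}$ we get $0<\hat w\leq1$.

\emph{Step 2: the defect is usually small.} By \eqref{eq:w}, $\hat w'\geq\min\{N\hat w,\kappa(1-\hat w)\}$, so $\hat w\to1$ as $\tau\to\infty$. For large $\tau$ we then have $N\hat w\geq\kappa(1-\hat w)+s^\kappa$, and hence
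\[
\hat w'\geq\kappa(1-\hat w)+s^\kappa\min(1,\Delta/s).
\]
Since $s^\kappa=e^{-\kappa\tau}$, this says that
\[
\big(e^{\kappa\tau}(1-\hat w)\big)'\leq-\min(1,\Delta/s).
\]
The function being differentiated is nonnegative. So the set of large $\tau$ at which $\Delta\geq s$ has finite measure.

\emph{Step 3: the registers iterate $\Phi$.} Choose a large $\tau$ with $\Delta<s\leq s_*$ and $\hat w\geq\frac12$. At this time $\frac12\leq\|\hat z\|\leq3$ and $\|(\hat\xi,\hat\eta)\|_\infty\leq R+1$. Equations \eqref{eq:resc} hold as long as the solution is in the region \eqref{eq:region}. By Lemma \ref{lem:iter} and the monotonicity of $\hat w$, it never leaves that region. We obtain an infinite sequence with $Y_{k+1}=\Phi(Y_k)$.

\emph{Step 4: decoding.} Each half-period with $\hat z_1\geq0$ contains an interval of length one on which $\hat z_1>\frac18$. By Step 2, for all large $k$ the $k$th such interval contains a time with $\Delta<s\leq\frac18$. At that time $e_B(Y_k,s)<s$ for some box $B$. Thus $Y_k=(3\ell+y_1,y_2)$ with $\ell$ nonhalting, where
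\[
y_i\in[\tfrac78,\tfrac98]\ \text{ if counter $i$ is zero in $B$},\qquad y_i\in(0,\tfrac58]\ \text{ otherwise}.
\]
Put $n_i=\lfloor\frac12-\log_2y_i\rfloor\in\N$. Then $n_i=0$ exactly when counter $i$ is zero in $B$. Moreover,
\[
Y_{k+1}=\phi^B(Y_k)=(3\ell'+2^{-d_1}y_1,\ 2^{-d_2}y_2),\qquad 0<2^{-d_1}y_1<3 .
\]
So $Y_{k+1}$ decodes to $(\ell',n_1+d_1,n_2+d_2)$. The decoded configurations form an infinite run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qp}]
All brackets vanish on $\S$, so $f=(1,0,\dots,0)$ there.

For H\"older continuity, write a bracket as $P/q$, where $P$ is Lipschitz on $\D$ and $|P|\leq M\min(q^2,(q^+)^N)$. Take two points at distance $\delta\leq1$, with values $P_1,P_2$ and $q_1\geq q_2$. If $q_1\leq2\delta^{1/N}$, both quotients are $O(\delta^{1-1/N})$. Otherwise $q_2\geq q_1-\delta>0$, and
\[
\Big|\frac{P_1}{q_1}-\frac{P_2}{q_2}\Big|\leq\frac{|P_1-P_2|}{q_1}+\frac{|P_2|\,\delta}{q_1q_2}=O(\delta^{1-1/N}).
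\]
This proves 1).

Wherever $\dot w\neq0$ we have $0<s^N<2w$. There $\dot w\leq Ns^{N-1}\leq2Nw^{1-1/N}$, which proves 2).

If the machine is mortal, $\S$ is invariant by Lemma \ref{lem:sound}. By 1), the only solution from the origin is then $(t,0,\dots,0)$. If the machine is not mortal, Lemma \ref{lem:run} with $T=\infty$ gives a second solution from the origin, and it leaves $\S$ immediately. This proves 3). Completeness follows from Propositions \ref{prop:upper} and \ref{prop:mortal}.
\end{proof}

\subsection{Comparing to Minimal Barrier Functions}

Among semialgebraic comparison functions, the minimal ones mark the exact point at which verification becomes impossible.

\begin{corollary}\label{cor:dich}
Let $\mu$ be continuous and semialgebraic, with $\mu\geq0$ on $[0,\infty)$. Consider the QP loops on boxes about the origin in $\R^8$ for which $h=-x_2$ satisfies \eqref{eq:mbf}. If $\mu$ is minimal, $\{h\geq0\}$ is invariant for all of them. Otherwise its invariance is $\Pi^0_2$-complete within this class.
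\end{corollary}

\begin{proof}
The first statement is \cite[Thm 1]{KAC}. If $\mu$ is not minimal, then $I_\mu(0,\delta)<\infty$ for some $\delta>0$. Hence $\mu(-r)\sim cr^p$ as $r\downarrow0$, with $c>0$ and $p<1$. Choose $N$ with $1-1/N>p$. Then choose $\D$ so small that $2Nr^{1-1/N}\leq\mu(-r)$ for all positive values $r$ of $x_2$ on $\D$. By 1) and 2), all the loops of Theorem \ref{thm:qp} satisfy \eqref{eq:mbf}.
\end{proof}

The complete axiomatization of \cite{PT} therefore has no counterpart for QP loops.

\begin{corollary}
No sound system of finite, mechanically checkable certificates proves invariance for all the safe loops of Theorem \ref{thm:qp}. This remains true if the checker may consult an oracle for the halting problem.
\end{corollary}

\begin{proof}
The existence of an accepted certificate is a $\Sigma^0_2$ property, and invariance is not.
\end{proof}

\section{Discussion on Regularity}\label{sec:reg}

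For locally Lipschitz dynamics and a regular barrier, under smoothness and compactness assumptions, \cite[Thm 3]{KAC} provides a locally Lipschitz comparison function. Example 3 of \cite{KAC} needs a non-Lipschitz one, but only because a flat barrier was chosen. We now show that a QP loop can force non-Lipschitz comparison functions for \emph{every} choice of barrier.

\begin{thm}\label{thm:slow}
Let $\varphi:\N\to\N$ be computable, with $\varphi(k)\to\infty$. There is a QP loop on a box $\D\subset\R^8$ for which $\S=\{x\in\D:x_2\leq0\}$ is invariant and has an MBF, and which has the following property. For every MBF $h$ of $\S$ and every $\mu$ satisfying \eqref{eq:mbf}, there is $\delta>0$ such that
\begin{equation}\label{eq:slow}
I_\mu\big(1/\varphi(k),\ \delta\big)\leq k\qquad\text{for infinitely many }k .
\end{equation}
\end{thm}

\begin{proof}
\emph{The machine.} Some mortal machine has, for infinitely many $m$, a run of $\varphi(m^2)$ steps whose initial counters are at most $m$. Otherwise mortality would be equivalent to the statement that, for all large $m$, no such run exists. That statement is $\Sigma^0_2$, which contradicts Proposition \ref{prop:mortal}.

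\emph{The loop.} Take \eqref{eq:loop} for this machine with $N=2$. Add $-(s-1)^+$ to $\dot s$, and add $\min(w,s-1)^+$ to $\dot w$. By Lemma \ref{lem:div} with $q=1$, the result is a QP loop on $\D=(-3M,3M)^8$.

For $s>0$ we have $0\leq\dot w\leq(M/s+1)w^+$, so a solution can still leave $\{w\leq0\}$ only at $s=0$. Nothing has changed for $s\leq1$. By Lemma \ref{lem:sound}, the half-space is invariant for the vector field on all of $\R^8$. Proposition \ref{prop:exist} in Appendix \ref{app:exist} then provides an MBF on $\D$.

\emph{Fast escapes.} Let $m$ be one of the values above, large enough that $2^{-m}\leq s_*$, and put $k=m^2$. Lemma \ref{lem:run} gives a solution that starts with $0<w\leq e^{-\varphi(k)}$ and reaches $w=4^{-m}$ at $s=2^{-m}$. Continue it forward in any way.

The coordinate $w$ never decreases. Within two time units $s-1\geq\frac12$, and from then on $\dot w\geq\min(w,\frac12)$. So $w$ reaches $\frac12$ in total time at most $2+2m$, which is at most $k$ for large $m$. The coordinates of $z$, $\xi$ and $\eta$ move at speed at most $2M$ while $s\leq1$, and they are constant afterward. Until $w=\frac12$, the solution therefore stays in the compact box $\mathcal K=[-2M-1,2M+1]^8\subset\D$.

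\emph{The bound.} Let $h$ be an MBF for $\S$. It vanishes on $\{w=0\}$ and is negative on $\{w>0\}$. So there are $C,\delta>0$ with $-h\leq Cw$ on $\mathcal K\cap\{w\geq0\}$ and $-h\geq\delta$ on $\mathcal K\cap\{w\geq\frac12\}$. For large $k$ we have $Ce^{-\varphi(k)}\leq1/\varphi(k)<\delta$. Now \eqref{eq:time} gives \eqref{eq:slow}.
\end{proof}

Recall that the structure $\R_{\mathrm{an},\exp}$ defines every function built from semialgebraic operations, $\exp$, $\log$ and analytic functions restricted to compact boxes, with arbitrary real constants. This covers polynomial templates and neural networks with the usual activation functions.

\begin{corollary}
\begin{enumerate}
\item For every computable minimal function $\mu$, there is a QP loop in $\R^8$ for which a half-space has an MBF, but none that satisfies \eqref{eq:mbf} with this $\mu$.
\item There is a QP loop in $\R^8$ for which a half-space has an MBF, but none with a locally Lipschitz minimal function and none that is definable in $\R_{\mathrm{an},\exp}$.
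\end{enumerate}
\end{corollary}

\begin{proof}
1) For $k\geq1$, search for an integer $j>k$ with
\[
\int_{1/j}^{1/k}\frac{dr}{\mu(-r)^++1/j}>k .
\]
Such a $j$ exists by monotone convergence, and the inequality is semidecidable. Let $\varphi(k)$ be the first $j$ found. Then \eqref{eq:slow} fails for every $\delta>0$.

2) Let $\varphi(k)$ be a tower of $k$ twos. A locally Lipschitz minimal function satisfies $\mu(-r)^+\leq Cr$ on $(0,\delta]$, which violates \eqref{eq:slow}.

Now suppose that $h$ is a definable MBF with minimal function $\mu$. With $\mathcal K$ and $\delta$ as in the last proof, put
\[
\Gamma(r)=\max\{-L_fh(x):x\in\mathcal K,\ h(x)=-r\}\leq\mu(-r),\qquad0<r\leq\delta .
\]
This function is definable. After decreasing $\delta$, it is continuous and of constant sign. The argument for \eqref{eq:time}, applied to the fast escapes, gives $\int_{1/\varphi(k)}^\delta dr/\Gamma(r)^+\leq k$ for infinitely many $k$. In particular $\Gamma>0$.

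Since $\mu$ is minimal, $\Lambda(t)=\int_{1/t}^\delta dr/\Gamma(r)$ increases to infinity. This function and its inverse are definable in the Pfaffian closure of $\R_{\mathrm{an}}$ \cite{Speissegger}. Every function definable there is eventually bounded by some fixed iterate of $\exp$ \cite{LMS}. Hence $\Lambda^{-1}(k)<\varphi(k)$, that is, $\Lambda(\varphi(k))>k$, for all large $k$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}

For semialgebraic systems, the step from Lipschitz to H\"older dynamics changes invariance from a decidable problem into a $\Pi^0_2$-complete one. Strict feasibility of a quadratic program does not prevent this. The safety of a continuous controller therefore cannot in general be verified afterward, which is a reason to impose a minimal barrier constraint in the design. The non-Lipschitz minimal functions of \cite{KAC} are also needed even when all the data are polynomial.

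These are worst-case statements about exact data. We do not settle dimensions two and three for semialgebraic vector fields, nor the least dimension in which the problem is undecidable for QP loops.

\appendix

\section{Mortality of Counter Machines}\label{app:mortal}

\begin{proof}[Proof of Proposition \ref{prop:mortal}]
Mortality is $\Pi^0_2$ by its definition. For hardness, recall that it is $\Pi^0_2$-complete to decide whether a counter program $\mathcal P$ halts on every input. Add a counter for a stored input $m$, two budget counters $b$ and $b'$, and a scratch counter. Repeat the following round:
\begin{itemize}
\item clear the scratch counter and the counters of $\mathcal P$;
\item copy $m$ to the input of $\mathcal P$, restoring $m$ from the scratch counter;
\item run $\mathcal P$ from its initial state while $b>0$, moving one unit from $b$ to $b'$ at each step, and halt if $\mathcal P$ halts;
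\item move $b'$ back to $b$ and add one.
\end{itemize}
Every inner loop drains a counter. So from any configuration, the machine halts or reaches the start of a round. From then on it runs $\mathcal P$ on one fixed input with budgets that tend to infinity. Hence it is mortal exactly when $\mathcal P$ halts on every input.

Now reduce its counters $n_1,\dots,n_r$ to two by Minsky's encoding \cite{Minsky}. The first counter holds $\prod p_i^{n_i}$, for distinct primes $p_i$. A simulated step halts if that counter is empty. Otherwise it drains the first counter into the second, recording the residue modulo $\prod p_i$ in the state. It then drains the second counter back into the first at the required ratio.

From any configuration, the simulator halts or reaches the start of a step with its second counter empty and its first counter positive. From there it follows the run whose counters are the exponents of the $p_i$ in the first counter. Every run of the original machine is simulated in this way, so mortality is preserved in both directions.
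\end{proof}

\section{Existence of a Barrier Function}\label{app:exist}

The next statement is used only to show that the loop in Theorem \ref{thm:slow} has an MBF. Its proof uses Okamura's penalization of approximate solutions \cite{Okamura} and the smoothing familiar from converse Lyapunov theorems \cite{CLS}.

\begin{prop}\label{prop:exist}
Let $f$ be continuous on $\R^n$, let $w$ be a coordinate, and suppose that $\{w\leq0\}$ is invariant. Then $\{w\leq0\}\cap\D$ has an MBF on every bounded open set $\D$ that meets this half-space.
\end{prop}

\begin{proof}
Multiply $f$ by a continuous, nonnegative, compactly supported function that equals one on $\D$. Solutions of the new system are reparametrized solutions of the old one, so invariance is preserved.

Given $\delta>0$, let $\phi=\min(1,(2w/\delta-1)^+)$. For $L>0$ put
\[
W(x)=\sup\Big\{\phi(\gamma(T))-T-L\int_0^T\|\dot\gamma-f(\gamma)\|\,dt\Big\},
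\]
where the supremum is over $T\geq0$ and Lipschitz paths $\gamma$ with $\gamma(0)=x$. Then $\phi\leq W\leq1$. Prefixing a very fast straight segment to a path shows that $W$ is $L$-Lipschitz. Prefixing the segment $x+tf(x)$ for a short time shows that $L_fW\leq1$ wherever $W$ is differentiable.

For large $L$ we have $W=0$ on $\{w\leq1/L\}$. Otherwise, for arbitrarily large $L$, there are paths from $\{w\leq1/L\}$ to $\{w\geq\delta/2\}$ with $T\leq1$ and $\int\|\dot\gamma-f(\gamma)\|\,dt\leq1/L$. They must meet the support of $f$, so they are uniformly bounded. They differ by at most $1/L$ from uniformly Lipschitz paths. A subsequence therefore converges to a solution that leaves the half-space, which is impossible.

Since $f$ is uniformly continuous, mollifying $W$ on a small scale gives a smooth function whose Lie derivative is at most $2$. Repeating the construction, we obtain levels $r_0>r_1>\cdots\to0$ and smooth functions $W_k:\R^n\to[0,1]$ with
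\[
W_k=1\text{ on }\{w\geq r_k\},\qquad W_k=0\text{ on }\{w\leq r_{k+1}\},\qquad L_fW_k\leq2,\qquad\|\nabla W_k\|\leq C_k .
\]
The sum $\Theta=\sum_k(1-W_k)$ is smooth on $\{w>0\}$. At each point at most one term has a nonzero gradient, so $L_f\Theta\geq-2$. On $\{r_{k+1}\leq w\leq r_k\}$ we have $k\leq\Theta\leq k+1$ and $\|\nabla\Theta\|\leq C_k$.

Choose a $C^1$ function $\psi$ on $[0,\infty)$ that tends to $0$, with $\psi'<0$ and $|\psi'|\leq2^{-k}/(1+C_k)$ on $[k,k+1]$. Let $h=-\psi(\Theta)$ for $w>0$, and $h=0$ for $w\leq0$. Both $h$ and its gradient tend to zero uniformly as $w\downarrow0$, so $h$ is $C^1$.

Define $\mu(-\psi(r))=-2\psi'(r)$. Let $\mu=0$ on $[0,\infty)$, and let $\mu$ be constant on $(-\infty,-\psi(0)]$. Then $\mu$ is continuous and \eqref{eq:mbf} holds. Finally, $I_\mu(\psi(r'),\psi(r))=(r'-r)/2$ for $r'>r$, so $\mu$ is minimal.
\end{proof}

\end{document}
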